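\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\def\CC{\mathbb{C}}
\def\Pout{P_{\rm out}}
\def\Tr{\mathrm{Tr}}
\def\vol{\mathrm{vol}}
\def\cO{\mathcal{O}}
\def\cX{\mathcal{X}}
\def\cU{\mathcal{U}}
\def\cE{\mathcal{E}}
\def\bB{\mathbf{B}}

\title{Outage probabilities of large Gaussian block channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A slow-fading MIMO channel with intersymbol interference is described by a block Toeplitz matrix, and its reliability is governed by the lower tail of the mutual information. This paper determines that tail for any fixed frame length and number of taps, when the taps are centered proper complex Gaussian with a covariance of bounded condition number. With $N$ antennas in total, the logarithm of the outage probability is found up to $O(N^2+N\log\log\rho)$, uniformly in the antenna numbers, the signal-to-noise ratio $\rho\ge3$ and the rate $R\ge N$. The leading term is $-\log\rho$ times the convex envelope of three Zheng--Tse curves. This gives the exact diversity--multiplexing tradeoff for finite frames. It also gives the large-system outage exponent to within a constant independent of $\rho$. Two further results go beyond the Toeplitz structure. For every centered proper complex Gaussian channel, the outage probability is jointly log-concave in $R$ and $\log\rho$. For every indecomposable square pattern of large Gaussian blocks, the tradeoff at high rates is that of a matrix with independent entries.
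\end{abstract}

\section{Introduction}

In a slow-fading channel a whole codeword sees one realization of the channel matrix. The figure of merit is therefore the probability that this realization cannot support the chosen rate, the outage probability.

Consider a MIMO (Multiple-Input Multiple-Output) system with $n_T$ transmit and $n_R$ receive antennas, and with Intersymbol Interference (ISI) over $L$ taps. A frame of $K$ received vectors equals $\sqrt\rho\,Hx$ plus white noise, where $x$ is the transmitted signal, $\rho$ is the signal-to-noise ratio (SNR), and
\begin{equation}\label{eq:channel}
H=\begin{bmatrix}
A_1&A_2&\cdots&A_L&&&0\\
&A_1&A_2&\cdots&A_L&&\\
&&\ddots&\ddots&&\ddots&\\
0&&&A_1&A_2&\cdots&A_L
\end{bmatrix}
\end{equation}
has $K\times(K+L-1)$ blocks of size $n_R\times n_T$. The transposed matrix describes zero-padded transmission, with the roles of $n_R$ and $n_T$ exchanged. An outage at rate $R$ per frame is the event $\log\det(I+\rho HH^*)<R$.

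Rashidi Far, Oraby, Bryc and Speicher \cite{ROBS} computed the limiting spectrum of \eqref{eq:channel}, and of general Gaussian block matrices, by operator-valued free probability. This gives the typical value of the mutual information. Later work treats other block and correlated channels \cite{DP,ZTZXS} and Gaussian approximations around the typical value \cite{NG}. At a fixed fraction of that value, however, outage is a large deviation, which neither the limiting spectrum nor a central limit theorem describes.

For matrices with independent entries, the joint density of the eigenvalues is available. From it Zheng and Tse \cite{ZT} obtained the diversity--multiplexing tradeoff, and Kazakopoulos et al.\ \cite{KMMC} the large-system exponent at finite SNR. For ISI channels, Grokop and Tse \cite{GT} settled the single-antenna case. Medles and Slock \cite{MS} and Coronel and B\"olcskei \cite{CB} gave, for frequency-domain MIMO models, the tradeoff curve through the points
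\begin{equation}\label{eq:long}
\bigl(j,\ (L\max(n_R,n_T)-j)(\min(n_R,n_T)-j)\bigr),
\end{equation}
where $j$ is the multiplexing gain per symbol. These ISI results keep the antenna numbers fixed. We are not aware of an earlier formula for the finite frame \eqref{eq:channel} with general $n_R,n_T$, nor of matching bounds that are uniform in the antenna numbers. The repeated blocks make this a model of several interacting matrices, with no eigenvalue density to start from.

Our main result, Theorem \ref{thm:isi}, provides both the formula and the uniform bounds. The curve \eqref{eq:long}, suitably rescaled, remains correct if $n_R\le n_T$ or if the frame is long. In the remaining range it can fail. The exponent can then contain a straight piece of slope $n_T-n_R$ which survives in the large-system limit. This already happens in the example $n_R=2n_T$ of \cite{ROBS}.

Two ideas are borrowed from other fields. The lower bounds come from Berndtsson's complex version of Pr\'ekopa's theorem \cite{B98,B06}; Theorem \ref{thm:convex} is a short application of it. The upper bound for \eqref{eq:channel} is modelled on the dimension counts of Schofield \cite{Sch} and Crawley-Boevey \cite{CrB} for representations of quivers. Those counts concern exact kernels. We carry them out for approximate kernels, on all scales between $1/\rho$ and $1$ at once, with control of the dependence on the dimension. The argument is written in terms of positive matrices and needs no knowledge of quivers.

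Section \ref{sec:pre} collects the tools. Section \ref{sec:thm} contains the theorems and Section \ref{sec:proof} their proofs. Section \ref{sec:res} works out examples and discusses the scope of the results, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
\begin{tabbing}
xxxxxxxxxxxxxx\=\kill
$\|Z\|,\ \|Z\|_2$\> operator norm and Hilbert--Schmidt norm\\
$Z\le Z'$\> $Z'-Z$ is positive semidefinite\\
$\CC^p[z]_{<k}$\> polynomials of degree less than $k$ with coefficients in $\CC^p$\\
$\ell(Z)$\> $\log\det(I+ZZ^*)$, with the natural logarithm\\
$C$\> a constant that may change from line to line
\end{tabbing}
Unless stated otherwise, constants depend only on the parameters named in the theorem being proved.

\subsection{Mutual information and outage}
By the Cauchy--Binet formula, $e^{\ell(Z)}$ is the sum of the squared moduli of all minors of $Z$, the empty minor included. We will use the standard inequalities
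\begin{equation}\label{eq:ell}
\begin{gathered}
\ell(ZZ')\le\ell(Z)+\ell(Z'),\qquad \ell([Z\ Z'])\le\ell(Z)+\ell(Z'),\\
\ell(UZV)\le\ell(Z)+2\,\mathrm{rank}(Z)\log\max(1,\|U\|\|V\|).
\end{gathered}
\end{equation}
The outage probability and the diversity--multiplexing tradeoff of $H$ are
$$\Pout(R,\rho)=P\bigl[\ell(\sqrt\rho H)<R\bigr],\qquad
d(r)=\lim_{\rho\to\infty}\frac{-\log\Pout(r\log\rho,\rho)}{\log\rho}\quad(r>0).$$
The \emph{Zheng--Tse curve} $d_{a,b}$ is the piecewise linear function through the points $(j,(a-j)(b-j))$, $j=0,\dots,\min(a,b)$, continued by zero. It is the tradeoff of an $a\times b$ matrix with i.i.d.\ complex Gaussian entries \cite{ZT}.

\subsection{Gaussian families and volumes}
Throughout, \emph{Gaussian} means centered proper complex Gaussian. Thus a Gaussian family is a complex linear image of a vector of independent standard complex Gaussian variables.

Given $N$, we put $\vol=(N/\pi)^n\cdot(\text{Lebesgue measure})$ on $\CC^n$. Independent Gaussian variables of variances $w_i/N$ have density $\prod w_i^{-1}e^{-N|z_i|^2/w_i}$ with respect to $\vol$. Hence, for such a vector $\xi$,
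\begin{equation}\label{eq:vol}
\vol(S)\ge P[\xi\in S]\prod w_i,\qquad
\vol\Bigl\{\sum|z_i|^2/w_i\le CN\Bigr\}\le e^{CN^2}\prod w_i .
\end{equation}
Consider a matrix with $O(N)$ rows and columns and independent Gaussian entries of variance at most $\delta^2/N$. Its norm is at most $C\delta$ with probability at least $3/4$. In particular, for such matrices an operator norm ball of fixed radius has volume at least $e^{-CN^2}$.

\subsection{Berndtsson's theorem}\label{sec:bern}
Let $\Omega\subset\CC^k\times\CC^n$ be a pseudoconvex domain and $\varphi$ a plurisubharmonic function on $\Omega$. Let $\mathcal K_t$ be the Bergman kernel of the fibre $\Omega_t\subset\CC^n$ with weight $e^{-\varphi(t,\cdot)}$. Then $\log\mathcal K_t(\xi,\xi)$ is plurisubharmonic on $\Omega$, or identically $-\infty$ \cite[Theorem 1.1]{B06}.

Suppose that $\varphi=|\xi|^2$ and that the fibres are stable under multiplication by scalars of modulus at most one. The mean value property then gives $\mathcal K_t(0,0)=1/\int_{\Omega_t}e^{-|\xi|^2}d\xi$. So $-\log\int_{\Omega_t}e^{-|\xi|^2}d\xi$ is plurisubharmonic in $t$.

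\section{Statement of the Theorems}\label{sec:thm}

\subsection{Gaussian matrices with arbitrary covariance}

\begin{theorem}\label{thm:convex}
Let the entries of an $a\times b$ matrix $H$ form a Gaussian family, with any covariance. Let $\mathcal H$ be the linear space supporting the law of $H$.

1) The function $F(R,u)=-\log\Pout(R,e^u)$ is convex on $(0,\infty)\times\mathbb R$.

2) The tradeoff $d(r)$ exists, and is finite and convex on $(0,\infty)$. For $R,r,\rho>0$ and $t\ge1$,
\begin{equation}\label{eq:rec}
\Pout(R+r\log t,\,t\rho)\ge t^{-d(r)}\Pout(R,\rho).
\end{equation}

3) If the matrices of rank at most $j$ have codimension $c$ in $\mathcal H$, then $d(r)\le c$ for $r>j$. In particular $d\le d_{a,b}$.
\end{theorem}

\subsection{The block Toeplitz channel}

\begin{notation}
For the matrix \eqref{eq:channel} put
$$p=n_R,\qquad q=n_T,\qquad N=p+q,\qquad D=L-1,\qquad m=K+D.$$
Define
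$$d_0(r)=d_{Kp,\,mq}(r),\qquad d_1(r)=d_{p,\,Lq}(r/K),\qquad d_2(r)=d_{Lp,\,q}(r/m).$$
Let $d^*$ be the largest convex function on $[0,\infty)$ below $\min(d_0,d_1,d_2)$.
\end{notation}

Each curve stands for one way of losing rank. The curve $d_0$ treats $H$ as if it had no structure. The curve $d_1$ counts receive directions missed by all taps, each of which costs $K$ dimensions. The curve $d_2$ counts transmit directions annihilated by all taps, each of which costs $m$ dimensions. The theorem says that no other mechanism does better than interpolation between these three.

\begin{theorem}\label{thm:isi}
Fix $K,L\ge2$ and $\beta\ge1$. Let the entries of $A_1,\dots,A_L$ form a Gaussian family whose covariance matrix has its eigenvalues in $[1/(\beta N),\beta/N]$. There is $C=C(K,L,\beta)$ such that for all $n_R,n_T\ge1$, all $\rho\ge3$ and all $R\ge N$,
\begin{equation}\label{eq:main}
e^{-CN^2}\rho^{-d^*(r)}\ \le\ \Pout(R,\rho)\ \le\ e^{CN^2}(\log\rho)^{CN}\rho^{-d^*(r)},
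\qquad r=\frac R{\log\rho}.
\end{equation}
In particular, the tradeoff of \eqref{eq:channel} is $d=d^*$.
\end{theorem}

If $K=1$ or $L=1$, the matrix is a single Gaussian matrix or a direct sum of copies of one, and the tradeoff is given by \cite{ZT}.

\subsection{Indecomposable block matrices}
Now consider a square block matrix
\begin{equation}\label{eq:block}
H=\sum_{j=1}^g\Gamma_j\otimes G_j ,
\end{equation}
where $\Gamma_1,\dots,\Gamma_g\in M_\nu(\CC)$ are not all zero, and the $G_j$ are independent $N\times N$ matrices with i.i.d.\ Gaussian entries of variance $1/N$. Following Gurvits \cite{Gur}, we call the pattern \emph{indecomposable} if $\dim\sum_j\Gamma_jV>\dim V$ for every subspace $V\ne0,\CC^\nu$.

\begin{theorem}\label{thm:indec}
For an indecomposable pattern there are $c,C>0$, depending only on the $\Gamma_j$, with the following property. If $N\ge C$, $\rho\ge3$, $R\ge N$ and $r=R/\log\rho\ge(\nu-c)N$, then
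$$e^{-CN^2}\rho^{-d_{\nu N,\nu N}(r)}\le\Pout(R,\rho)\le e^{CN^2}(\log\rho)\,\rho^{-d_{\nu N,\nu N}(r)}.$$
\end{theorem}

Some restriction on $r$ is necessary when $g<\nu^2$, since $d\le gN^2$ by Theorem \ref{thm:convex}.

\section{Proof of the Main Theorems}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:convex}}
Write $H=H(\xi)$ as a linear function of a standard Gaussian vector $\xi$. The function $\ell(e^{\omega/2}H(\xi))$ is the logarithm of a sum of squared moduli of entire functions of $(\omega,\xi)$. It is therefore plurisubharmonic, and
$$\Omega=\{(\tau,\omega,\xi):\ \ell(e^{\omega/2}H(\xi))<\Re\tau\}$$
is a pseudoconvex domain. Its fibres over $(\tau,\omega)$ are nonempty for $\Re\tau>0$, and are stable under scalars of modulus at most one. By Section \ref{sec:bern}, $F(\Re\tau,\Re\omega)$ is plurisubharmonic. A plurisubharmonic function of the real parts alone is convex, which proves 1).

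The function $w\mapsto F(rw,w)$ is convex, so $d(r)=\lim_{w\to\infty}F(rw,w)/w$ exists in $[0,\infty]$. It is convex in $r$, as a limit of convex functions. For $w>v\ge0$,
$$F\Bigl(\bigl(1-\tfrac vw\bigr)(R,u)+\tfrac vw(rw,w)\Bigr)\le\bigl(1-\tfrac vw\bigr)F(R,u)+v\,\frac{F(rw,w)}w .$$
Letting $w\to\infty$ gives \eqref{eq:rec}.

For 3), constants may depend on the law of $H$. Take a small piece of the rank $\le j$ locus around a smooth point where its codimension is $c$. The $\rho^{-1/2}$-neighbourhood of this piece has probability at least a constant times $\rho^{-c}$. On it, $\ell(\sqrt\rho H)\le j\log\rho+O(1)$. Hence $d(r)\le c$ for $r>j$, and the case $j=0$ shows that $d$ is finite. Among all $a\times b$ matrices, those of rank at most $j$ form an irreducible variety of codimension $(a-j)(b-j)$. This variety meets $\mathcal H$ at $0$, so $c\le(a-j)(b-j)$ by the affine dimension theorem. Convexity now gives $d\le d_{a,b}$. \qed

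\subsection{Proof of Theorem \ref{thm:isi}}
Put $u=\log\rho$. The function $f=\min(d_0,d_1,d_2)$ is nonnegative, $CN$-Lipschitz and eventually zero. It lies above the convex function $\max(0,f(0)-CNr)$. Consequently $d^*$ is nonnegative, nonincreasing and $CN$-Lipschitz, and $d^*(0)\le CN^2$.

\subsubsection{The lower bound}\label{sec:lower}
If $[A_1\ \cdots\ A_L]$ has rank at most $j$, then $H$ has rank at most $Kj$. This condition has codimension $(p-j)(Lq-j)$ for $j\le\min(p,Lq)$. If the $Lp\times q$ matrix of stacked taps has rank at most $j$, then $H$ has rank at most $mj$. This has codimension $(Lp-j)(q-j)$ for $j\le\min(Lp,q)$. By Theorem \ref{thm:convex}, $d$ is convex and lies below $d_0,d_1,d_2$. So $d\le d^*$.

If all $\|A_l\|$ are below a small constant, then $\ell(H)\le\|H\|_2^2<N$. Hence $\Pout(N,1)\ge e^{-CN^2}$. For $R>N$, \eqref{eq:rec} gives
$$\Pout(R,\rho)\ge\rho^{-d^*(r-N/u)}\Pout(N,1)\ge e^{-CN^2}\rho^{-d^*(r)}.$$
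The case $R=N$ follows by continuity.

The rest of the proof concerns the upper bound. We first replace the channel by a larger one with two taps. To each realization of it we attach two positive matrices, which record the approximate kernel. Finally we bound the volume of the realizations for which these matrices have prescribed eigenvalues.

\subsubsection{An algebraic identity}
Let $S_n^0=\bigl[\begin{smallmatrix}I_n\\0\end{smallmatrix}\bigr]$ and $S_n^1=\bigl[\begin{smallmatrix}0\\I_n\end{smallmatrix}\bigr]$, both of size $(n+1)\times n$. For a pair $X=(X_0,X_1)$ of matrices of equal size put
$$T_n(X)=S_n^0\otimes X_0+S_n^1\otimes X_1 .$$
This is multiplication by $X_0+zX_1$ on polynomials of degree less than $n$. The reason for passing to two taps is the following classical property of Kronecker's blocks.

\begin{lemma}\label{lem:rigid}
Let $n,k\ge1$ and $n\ge k-1$. For any $(n+1)\times k$ matrices $E^0,E^1$ there are matrices $U,U'$ with $E^j=S_n^jU+U'S_k^j$ for $j=0,1$.
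\end{lemma}

\begin{proof}
Put $S_n=S_n^0+zS_n^1$, $E=E^0+zE^1$ and $\omega_n=((-z)^n,\dots,-z,1)$, so that $\omega_nS_n=0$. Multiplication by $\omega_n$ maps $\CC^{n+1}[z]_{<2}$ onto $\CC[z]_{<n+2}$. Its kernel has dimension $n$, and so equals $S_n\CC^n$. It therefore suffices to solve $\omega_nU'S_k=\omega_nE$.

Here $f=\omega_nU'$ is an arbitrary row of $k+1$ polynomials of degree at most $n$. The kernel of $f\mapsto fS_k$ consists of polynomial multiples of $\omega_k$ and has dimension $n-k+1$. The image thus has dimension $k(n+2)$. So it contains every row of $k$ polynomials of degree at most $n+1$.
\end{proof}

\subsubsection{Reduction to two bounded taps}
The transpose of $H$ is multiplication by $Q(z)=\sum_{l=0}^DQ_lz^l$, where $Q_l=A_{l+1}^T$, from $\CC^p[z]_{<K}$ to $\CC^q[z]_{<m}$. We denote this operator by $H_Q$, and identify $Q$ with the $Lq\times p$ matrix of its coefficients. Put
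$$\cO=\{Q:\ \|Q\|\le1,\ \ell(\sqrt\rho H_Q)<R\}.$$
The map $Q\mapsto Q(I+Q^*Q)^{-1/2}$ is injective and takes values in the unit ball. It multiplies $H_Q$ by a contraction, so it sends the outage event into $\cO$. In singular value coordinates its Jacobian is seen to be $\det(I+Q^*Q)^{-(Lq+p)}$. The density of $Q$ with respect to $\vol$ is at most $e^{CN^2}e^{-N\|Q\|_2^2/\beta}$, and $(1+t)^{Lq+p}e^{-Nt/\beta}\le e^{CN}$ for $t\ge0$. Therefore
\begin{equation}\label{eq:step1}
\Pout(R,\rho)\le e^{CN^2}\vol(\cO).
\end{equation}

Next we use a companion linearization. Put $p'=p+q(D-1)$ and $q'=qD$, and identify
$$\CC^{p'}=\CC^p\oplus\CC^q[\zeta]_{<D-1},\qquad \CC^{q'}=\CC^q[\zeta]_{<D}.$$
Define $J_0w=-\zeta w$ and $J_1w=w$ on $\CC^q[\zeta]_{<D-1}$. If $D=1$, everything involving $J$ is to be omitted.

To a pair $Y_j=\sum_{i<D}Y_{j,i}\zeta^i:\CC^p\to\CC^{q'}$ we attach the polynomial $Q(z)=(Y_0+zY_1)|_{\zeta=z}$. The change of variables from $Y$ to $(Q,Y_{0,1},\dots,Y_{0,D-1})$ preserves volume. Hence the set $\mathcal Y$ of those $Y$ with $Q\in\cO$ and $\|Y_{0,i}\|\le1$ for $1\le i<D$ has volume at least $e^{-CN^2}\vol(\cO)$.

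For $Y\in\mathcal Y$ and $X_j=[Y_j\ J_j]$, the operator $T_K(X)$ is
$$(v(z),w(z,\zeta))\mapsto(Y_0+zY_1)v+(z-\zeta)w .$$
The substitution $\zeta=z$ maps its target space onto $\CC^q[z]_{<m}$, and the kernel of this substitution consists of the $(z-\zeta)w$. So, after a fixed change of basis tensored with $I_q$, we have $T_K(X)=\bigl[\begin{smallmatrix}H_Q&0\\ *&I\end{smallmatrix}\bigr]$ with a bounded block $*$. By \eqref{eq:ell},
\begin{equation}\label{eq:rateX}
\ell(\sqrt\rho\,T_K(X))\le R+K(p'-p)u+CN .
\end{equation}

We now let $J$ vary as well. By Lemma \ref{lem:rigid} with $n=k=D-1$, the linear map $(a,b)\mapsto(aJ_j+J_jb)_{j=0,1}$ has a right inverse which acts on $q\times q$ blocks through fixed scalar coefficients. This inverse is thus bounded in operator norm, independently of $q$. The map $(a,b)\mapsto((I+a)J_j(I+b)-J_j)_j$ differs from the linear one by a quadratic term. The contraction principle gives $\delta=\delta(L)>0$ such that every pair $J'$ with $\|J'_j-J_j\|\le\delta$ has the form
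$$J'_j=UJ_jV,\qquad\|U-I\|,\ \|V-I\|\le\tfrac12 .$$
Then $[UY_j\ J'_j]=U[Y_j\ J_j](I\oplus V)$ still satisfies \eqref{eq:rateX}, with a larger $C$. The map $Y\mapsto UY$ shrinks volume by at most a factor $e^{CN^2}$.

Let $\cX$ be the set of pairs of $q'\times p'$ matrices which satisfy $\|X_j\|\le C$ and \eqref{eq:rateX}, and whose last $p'-p$ columns are within $\delta$ of $J_j$. Integrating over $J'$ and using \eqref{eq:step1}, we obtain
\begin{equation}\label{eq:step2}
\Pout(R,\rho)\le e^{CN^2}\vol(\cX).
\end{equation}

We record one property of $\cX$ for $D\ge2$. Define
$$T^\sharp(X):(\CC^{p'})^D\to(\CC^{q'})^{D-1},\qquad (T^\sharp v)_i=X_0v_i+X_1v_{i+1}.$$
The same construction applied to $J$ gives a square matrix. It is invertible, because $w_{i+1}=\zeta w_i$ for all $i<D$ forces $w_D=\zeta^{D-1}w_1$, and so $w=0$ by degree. Choosing $\delta$ small enough from the start, we have
\begin{equation}\label{eq:sharp}
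T^\sharp(X)T^\sharp(X)^*\ge C^{-1}I\qquad(X\in\cX).
\end{equation}

\subsubsection{The approximate kernel}
Fix $X\in\cX$ and write $T_n=T_n(X)$, $T=T_K$. Let $\Pi=(I+\rho T^*T)^{-1}$, with diagonal blocks $\Pi_{11},\dots,\Pi_{KK}$ of size $p'$. Define
$$B_1=\rho^{-1}I+\sum_{b=1}^K\Pi_{bb},\qquad B_2=\rho^{-1}I+X_0B_1X_0^*+X_1B_1X_1^* .$$
Both matrices lie between $\rho^{-1}I$ and $CI$. We write $\bB_i$ for $I\otimes B_i$, with as many copies as the context requires. Note that $\Pi\le K\bB_1$ and $T\Pi T^*\le\rho^{-1}I$.

\begin{lemma}\label{lem:order}
For $X\in\cX$,
\begin{align}
\bB_2&\le C\bigl(\rho^{-1}I+T_n\bB_1T_n^*\bigr)\qquad(n=K-1,K),\label{eq:onto}\\
\bB_1^{-1}&\le C\bigl(I+T^*\bB_2^{-1}T\bigr),\label{eq:into}\\
\ell(\sqrt\rho\,T)&\ge-K\log\det B_1+(K+1)\log\det(\rho B_2)-CN.\label{eq:det}
\end{align}
\end{lemma}

\begin{proof}
Let $E_{ab}$ be an $(n+1)\times K$ matrix unit and $j\in\{0,1\}$. Lemma \ref{lem:rigid} gives fixed $U,U'$ with
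$$E_{ab}\otimes X_j=T_n(U\otimes I)+(U'\otimes I)T .$$
Apply $Z\mapsto Z\Pi Z^*$ to both sides and use the two bounds on $\Pi$. This gives
$$E_{aa}\otimes X_j\Pi_{bb}X_j^*\le C\bigl(T_n\bB_1T_n^*+\rho^{-1}I\bigr).$$
Summing over $a,b,j$ and using $\|X_j\|\le C$ proves \eqref{eq:onto}.

Put $W=\rho^{-1}I+T\bB_1T^*$. Given a vector $v$, let $\xi=W^{-1}Tv$, $v'=\bB_1T^*\xi$ and $v''=v-v'$. Then $Tv''=\xi/\rho$. By \eqref{eq:onto},
$$\alpha:=\langle v',\bB_1^{-1}v'\rangle+|\xi|^2/\rho=\langle Tv,W^{-1}Tv\rangle\le C\langle Tv,\bB_2^{-1}Tv\rangle .$$
Since $\bB_1^{-1}\le K\Pi^{-1}$ and $|v'|^2\le C\alpha$,
$$\langle v'',\bB_1^{-1}v''\rangle\le K\bigl(|v''|^2+|\xi|^2/\rho\bigr)\le C(|v|^2+\alpha).$$
Adding the estimates for $v'$ and $v''$ proves \eqref{eq:into}.

Finally, $(K+1)\Pi^{-1}\ge\bB_1^{-1}+\rho T^*T$. The right side has determinant $\det\bB_1^{-1}\det(\rho W)$, so \eqref{eq:det} follows from \eqref{eq:onto}.
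\end{proof}

Now let $n=\lfloor u\rfloor\ge1$. For $a=1,\dots,n$, let $x_a$ and $y_a$ be the numbers of eigenvalues of $\rho B_1$ and of $\rho B_2$ that are at least $e^a$. We call these two nonincreasing sequences the \emph{profile} of $X$. There are at most $(n+1)^{p'+q'}$ profiles.

Operator inequalities turn into inequalities for the profile by the min-max principle. There is an integer $b\le C$ such that, for $b<a\le n-b$,
\begin{equation}\label{eq:counts}
\begin{aligned}
Ky_a&\le(K-1)x_{a-b},\\
K(p'-x_a)&\le(K+1)(q'-y_{a+b}),\\
(D-1)(q'-y_a)&\le D(p'-x_{a+b}).
\end{aligned}
\end{equation}
The first comes from counting the eigenvalues $\ge e^a/\rho$ in \eqref{eq:onto} for $T_{K-1}$. The second comes from counting the eigenvalues $>\rho e^{-a}$ in \eqref{eq:into}. In both cases $T_{K-1}$ and $T$ are bounded, and the multiple of the identity is absorbed because $b<a\le n-b$.

The third is trivial if $D=1$. Otherwise we use $T^\sharp\bB_1T^{\sharp*}\le2\bB_2$. By \eqref{eq:sharp}, $T^{\sharp*}$ maps the spectral subspace where $\rho\bB_2<e^a$ injectively onto a subspace on which the Rayleigh quotient of $\rho\bB_1$ is less than $Ce^a$.

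We also have $\log\det(\rho B_1)=\sum_ax_a+O(N)$, and likewise for $B_2$. Thus \eqref{eq:rateX} and \eqref{eq:det} give
\begin{equation}\label{eq:ranks}
\sum_{a=1}^nr_a\le R+CN,\qquad r_a:=Kp-Kx_a+(K+1)y_a .
\end{equation}
The number $r_a$ plays the role of the rank of the channel on the scale $a$.

\subsubsection{The volume of a profile}

\begin{lemma}\label{lem:vol}
The set of $X\in\cX$ with a given profile has volume at most $\exp(CN^2-\sum_ac_a)$, where
$$c_a=2x_a(q'-y_a)-x_a(p'-x_a)-y_a(q'-y_a).$$
\end{lemma}

\begin{proof}
Let $\lambda$ and $\mu$ be the diagonal matrices of sizes $p'$ and $q'$ with entries $\lambda_i=\#\{a:x_a\ge i\}$ and $\mu_k=\#\{a:y_a\ge k\}$. The ordered eigenvalues of $\rho B_1$ and $\rho B_2$ agree with $e^{\lambda_i}$ and $e^{\mu_k}$ up to a factor $C$. Moreover $\|B_2^{-1/2}X_jB_1^{1/2}\|\le1$. Hence, in eigenbases $U_X$ of $B_1$ and $V_X$ of $B_2$, the matrices $Z_j=V_X^*X_jU_X$ satisfy
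\begin{equation}\label{eq:Z}
\|Z_j\|\le C_0,\qquad\|e^{-\mu/2}Z_je^{\lambda/2}\|\le C_0\qquad(j=0,1)
\end{equation}
for a constant $C_0$.

Let $\cE$ be the set of pairs satisfying \eqref{eq:Z} with $9C_0$ in place of $C_0$. On $\cE$ we have $\sum_{j,k,i}|(Z_j)_{ki}|^2e^{(\lambda_i-\mu_k)^+}\le CN$. By \eqref{eq:vol},
$$\log\vol(\cE)\le CN^2-2\sum_{i,k}(\lambda_i-\mu_k)^+=CN^2-2\sum_ax_a(q'-y_a).$$

It remains to account for the unknown eigenbases. Let $\cU_\lambda$ be the set of unitaries $U$ with $\|e^{-\lambda/2}U^{\pm1}e^{\lambda/2}\|\le3$. We claim that its Haar measure satisfies
\begin{equation}\label{eq:haar}
\log|\cU_\lambda|\ge-CN^2-\sum_{i<k}(\lambda_i-\lambda_k)=-CN^2-\sum_ax_a(p'-x_a).
\end{equation}
Let $\Xi$ have independent Gaussian entries $\Xi_{ik}$ of variance $\varepsilon^2e^{-(\lambda_k-\lambda_i)^+}/N$, with $\varepsilon$ a small constant. With probability at least $1/2$, both $\Xi$ and $e^{-\lambda/2}\Xi e^{\lambda/2}$ have norm at most $1/2$. Let $\mathcal G$ be the set of matrices $G$ for which $G-I$ has these two properties. By \eqref{eq:vol}, a matrix with i.i.d.\ Gaussian entries of variance $1/N$ lies in $\mathcal G$ with a probability whose logarithm is at least the right side of \eqref{eq:haar}.

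Write such a Gaussian matrix as $G=U\Delta$, with $U$ unitary and $\Delta$ upper triangular with positive diagonal. Then $U$ is Haar distributed. On upper triangular matrices, $Z\mapsto e^{-\lambda/2}Ze^{\lambda/2}$ is the Schur product with $(e^{-|\lambda_i-\lambda_k|/2})_{i,k}$. This matrix is positive semidefinite with unit diagonal, so the map is a contraction in operator norm. From $U=G\Delta^{-1}$ and $U^{-1}=\Delta G^{-1}$ we see that $G\in\mathcal G$ implies $U\in\cU_\lambda$. This proves \eqref{eq:haar}, and the same holds for $\mu$.

If $X$ has the given profile, then $V^*XU\in\cE$ for all $U\in U_X\cU_\lambda$ and $V\in V_X\cU_\mu$. Integrate the indicator of $V^*XU\in\cE$ over $X$ and over Haar unitaries $U,V$. It follows that the volume in question is at most $\vol(\cE)/(|\cU_\lambda||\cU_\mu|)$.
\end{proof}

\subsubsection{The three curves}
In the variables $j=p-x_a+y_a$ and $y=y_a$, the rank and the cost become
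$$r_a=Kj+y,\qquad c_a=c(j,y):=(p-j)(Lq-j)-(p-q)y .$$
The inequalities \eqref{eq:counts} without the shift $b$, together with $y\ge0$, read
\begin{equation}\label{eq:poly}
0\le y\le\min\{(K-1)(p-j),\ mq-Kj,\ Dj\}.
\end{equation}
The curves $d_0,d_1,d_2$ now appear as three sides of this polygon.

\begin{lemma}\label{lem:poly}
If integers $j,y$ satisfy \eqref{eq:poly}, then $c(j,y)\ge d^*(Kj+y)$.
\end{lemma}

\begin{proof}
From \eqref{eq:poly} we get $0\le j\le\min(p,mq/K)\le Lq$. Fix $j$ and put $r'=Kj+y$. As $c$ is affine in $y$ and $d^*$ is convex, it suffices to check the endpoints of the range of $y$.
\begin{itemize}
\item If $y=0$, then $c=(p-j)(Lq-j)=d_1(r')$.
\item If $y=Dj$, then $r'=mj\le mq$, and $c=(Lp-j)(q-j)=d_2(r')$.
\item If $y=(K-1)(p-j)$, then $r'=Kp-(p-j)\le\min(Kp,mq)$, and $c=(Kp-r')(mq-r')=d_0(r')$.
\item If $y=mq-Kj$, then $r'=mq$, so $d^*(r')=0$. The bound $y\le Dj$ gives $j\ge q$, and $c=(j-q)\bigl((K-1)(p-j)-y\bigr)\ge0$.\qedhere
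\end{itemize}
\end{proof}

Take a profile that occurs in $\cX$, and let $v_a$ be the total amount by which its $a$-th point violates \eqref{eq:poly}. For $b<a\le n-b$, \eqref{eq:counts} gives
$$v_a\le C(x_{a-b}-x_{a+b}+y_a-y_{a+b}).$$
For the other indices, at most $2b$ in number, $v_a\le CN$. The sum telescopes, so $\sum_av_a\le CN$.

The $a$-th point is within distance $Cv_a$ of an integer point of \eqref{eq:poly}. Indeed, first move $j$ into $[0,\min(p,\lfloor mq/K\rfloor)]$. This changes $j$ by at most $v_a$, because $y\ge0$, $K\ge2$ and $D\ge1$. Then lower $y$ as far as needed.

Choose a supporting line of $d^*$ at $r=R/u$. Its slope is $-\kappa$ with $0\le\kappa\le CN$. The function $c(j,y)+\kappa(Kj+y)$ is $CN$-Lipschitz in the relevant range, so Lemma \ref{lem:poly} yields
$$c_a+\kappa r_a\ge d^*(r)+\kappa r-CNv_a .$$
Sum over $a$, and use \eqref{eq:ranks} and $0\le d^*(r)+\kappa r\le d^*(0)\le CN^2$. We get
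$$\sum_{a=1}^nc_a\ge u\bigl(d^*(r)+\kappa r\bigr)-\kappa R-CN^2=u\,d^*(r)-CN^2 .$$
By Lemma \ref{lem:vol} and the count of profiles, $\vol(\cX)\le e^{CN^2}(n+1)^{p'+q'}\rho^{-d^*(r)}$. With \eqref{eq:step2}, this is the upper bound in \eqref{eq:main}. \qed

\subsection{Proof of Theorem \ref{thm:indec}}
The lower bound follows from $d\le d_{\nu N,\nu N}$ and \eqref{eq:rec}, exactly as in Section \ref{sec:lower}. For the upper bound we estimate negative integer moments of the determinant. This suffices because the slopes of $d_{\nu N,\nu N}$ are integers.

For $Y\in M_\nu(\CC)\otimes M_k(\CC)$, let
$$\eta(Y)=\sum_j(\Gamma_j\otimes I)Y(\Gamma_j\otimes I)^*$$
be the covariance mapping, and let $\Tr_\nu Y\in M_k(\CC)$ be the partial trace.

\begin{lemma}\label{lem:expand}
There is $C_1\ge1$, depending only on the pattern, such that for all $k$ and all positive definite $Y$,
$$\nu\log\det\Tr_\nu Y-\log\det Y\le C_1\bigl(\log\det\eta(Y)-\log\det Y+C_1k\bigr).$$
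\end{lemma}

\begin{proof}
We have $\dim\sum_j\Gamma_jV\ge\dim V$ for all subspaces $V$. This condition is equivalent to the existence of square matrices $Z_j$, of some size $n_0$, for which $\Lambda=\sum_jZ_j\otimes\Gamma_j$ is invertible; see the characterizations of full noncommutative rank in \cite{GGOW}. Let $\Theta_{ab}\in M_\nu(\CC)$ be the blocks of $\Lambda^{-1}$.

Suppose $V$ is invariant under all $\Theta_{ab}\Gamma_j$. Then $\Lambda^{-1}$ maps $\CC^{n_0}\otimes\sum_j\Gamma_jV$ into $\CC^{n_0}\otimes V$, so $V$ is trivial by indecomposability. By Burnside's theorem, the $\Theta_{ab}\Gamma_j$ generate $M_\nu(\CC)$ as a unital algebra.

Put $Y'=\eta(Y)$, which is positive definite, and $\gamma=\log\det Y'-\log\det Y$. The matrices $\tilde\Gamma_j=Y'^{-1/2}(\Gamma_j\otimes I)Y^{1/2}$ are contractions. Hence $\tilde\Lambda=\sum_jZ_j\otimes\tilde\Gamma_j$ has norm at most $C$, and $\log|\det\tilde\Lambda|^2=-n_0\gamma+O(k)$. Therefore
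$$0\le\ell(\tilde\Lambda^{-1})=\ell(\tilde\Lambda)-\log|\det\tilde\Lambda|^2\le n_0\gamma+Ck .$$
For $w\in M_\nu(\CC)$ put $\hat w=Y^{-1/2}(w\otimes I)Y^{1/2}$; this is a homomorphism. If $w=\Theta_{ab}\Gamma_j$, then $\hat w$ is a block of $\tilde\Lambda^{-1}$ times $\tilde\Gamma_j$, so $\ell(\hat w)\le n_0\gamma+Ck$.

Each matrix unit $E_{ab}$ is a fixed polynomial in these generators. By \eqref{eq:ell}, applied to products, sums and scalar multiples, the row $Z=[\hat E_{ab}]_{a,b}$ satisfies $\ell(Z)\le C(\gamma+Ck)$. On the other hand
$$\ell(Z)=\log\det(Y+I\otimes\Tr_\nu Y)-\log\det Y,$$
which proves the lemma.
\end{proof}

Let $n=\lfloor N/C_1\rfloor$, and let $k$ be an odd positive integer with $\nu k\le n$. Write $\det(I+\rho H^*H)^{-k}$ as the expectation of $\exp(-\rho\sum_{a=1}^k|Hv_a|^2)$ over independent standard Gaussian vectors $v_a$, as in the first step of the replica method. Arrange their entries in a $\nu k\times N$ matrix $V$ and put $W=VV^*/N$. Given $V$, the entries of the $Hv_a$ form $N$ independent Gaussian vectors in $\CC^\nu\otimes\CC^k$, one for each row index of the $G_j$, with covariance $\eta(W)$. Thus
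$$E\bigl[e^{-k\ell(\sqrt\rho H)}\bigr]=E\bigl[\det(I+\rho\,\eta(W))^{-N}\bigr].$$

Apply Lemma \ref{lem:expand} to $Y=I+\rho W$. Its left side is at least $-Ck$, because $Y\le\nu I\otimes\Tr_\nu Y$. Also $\eta(Y)\le C(I+\rho\,\eta(W))$. We obtain
$$\det(I+\rho\,\eta(W))^{-N}\le e^{CN^2}\det(\rho W)^{-(N-n)}\det(I+\rho\,\Tr_\nu W)^{-\nu n}.$$
The Wishart matrix $NW$ has $N$ degrees of freedom. By the formula for the Wishart density \cite{TV}, weighting its law by $\det W^{-(N-n)}$ gives the Wishart law with $n$ degrees of freedom, times the constant
$$\prod_{i=1}^{\nu k}N^{N-n}\frac{(n-i)!}{(N-i)!}\le e^{\nu kN}.$$

Under the new law, $N\,\Tr_\nu W$ is a $k\times k$ Wishart matrix with $h=\nu n$ degrees of freedom. The eigenvalues $w_1\ge\dots\ge w_k$ of $\Tr_\nu W$ then have density
$$\frac{N^{kh}}{\prod_i(h-i)!\,(k-i)!}\prod_iw_i^{h-k}e^{-Nw_i}\prod_{i<j}(w_i-w_j)^2
\le e^{CN^2}\prod_iw_i^{h+s_i-1}e^{-Nw_i},$$
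where $s_i=k+1-2i$. The integral $\int_0^\infty w^{h+s-1}(1+\rho w)^{-h}e^{-Nw}dw$ is at most $\rho^{-h}$ for $1\le s\le N$. It is at most $(2+\log\rho)\rho^{-h}$ for $s=0$, and at most $2\rho^{-h-s}$ for $1-h\le s\le-1$. The negative $s_i$ sum to $-(k^2-1)/4$. Altogether,
$$\Pout(R,\rho)\le e^{kR}E\bigl[e^{-k\ell(\sqrt\rho H)}\bigr]\le e^{CN^2}(\log\rho)\,\rho^{-k(\nu N-r)+(k^2-1)/4}.$$

For $r\ge\nu N$ the asserted upper bound is trivial. Otherwise take $j=\lfloor\nu N-r\rfloor$ and $k=2j+1$. This $k$ is allowed if $r\ge(\nu-c)N$ with $c$ small and $N$ large. Then $k(\nu N-r)-j(j+1)=d_{\nu N,\nu N}(r)$, which finishes the proof. \qed

\section{Results and Discussion}\label{sec:res}

\subsection{A case that can be done by hand}
Let $K=L=2$, $n_R=2$ and $n_T=1$. Theorem \ref{thm:isi} gives the broken line through $(0,4)$, $(2,1)$ and $(3,0)$.

To check this, let $\sigma_1\ge\sigma_2$ be the singular values of the $2\times2$ matrix $[A_1\ A_2]$. One computes $\det H^*H=(\sigma_1^2+\sigma_2^2)\sigma_1^2\sigma_2^2$, and $H$ has rank at least two unless it vanishes. So the singular values of $H$ are comparable to $\sigma_1,\sigma_1,\sigma_2$. By \cite{ZT}, the event $\sigma_i^2\approx\rho^{-\alpha_i}$, with $0\le\alpha_1\le\alpha_2\le1$, has exponent $3\alpha_1+\alpha_2$. On it $r=3-2\alpha_1-\alpha_2$, and minimizing gives the same broken line.

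\subsection{When one curve suffices}
If $n_R\le n_T$, then $c(j,y)\ge d_1(Kj)\ge d_1(Kj+y)$ on the polygon \eqref{eq:poly}. The proof of Theorem \ref{thm:isi} then shows that $d^*=d_1$. This is \eqref{eq:long}, with $r/K$ as the multiplexing gain per symbol. It covers the example $K=L=4$, $n_R=n_T$ of \cite{ROBS}.

If $n_R>n_T$ and $L$ are fixed and $K$ is large, then $d^*=d_2$, which is \eqref{eq:long} with gain $r/m$. Indeed, the slopes of $d_2$ tend to zero as $K$ grows, so $d_2\le d_0$. For $j\le q$, the $j$-th vertex of $d_1$ lies $Dj$ to the left of, and $(p-q)Dj$ above, the $j$-th vertex of $d_2$. The other vertices of $d_1$ lie where $d_2$ vanishes. So $d_2\le d_1$ as well.

\subsection{Large systems with short frames}
Divide the logarithm of \eqref{eq:main} by $N^2$, and let $N\to\infty$ with $n_R/n_T$, $R/N\ge1$ and $\rho\ge3$ fixed. All limit points of $-N^{-2}\log\Pout$ lie within $C$ of $\log\rho\cdot\lim N^{-2}d^*(r)$, and $C$ does not depend on $\rho$. In this sense the limits of many antennas and of high SNR commute.

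Take the example $K=L=2$, $n_R=2n_T$ of \cite{ROBS}, and put $r=s\,n_T$. Then
$$\lim\frac{d^*(r)}{n_T^2}=\begin{cases}(2-s/2)^2,&0\le s\le2,\\ 3-s,&2\le s\le3.\end{cases}$$
For $2<s<3$ this is strictly below the limits of all three curves. Using any one of them would overestimate the exponent by an amount of order $n_T^2\log\rho$.

For $K=L=2$, $n_R=3t$ and $n_T=2t$, the matrix $H$ is square. With $r=st$ there are three regimes:
$$\lim\frac{d^*(r)}{t^2}=\begin{cases}(3-s/2)(4-s/2),&0\le s\le5,\\ 23/4-s,&5\le s\le11/2,\\ (6-s)^2,&11/2\le s\le6.\end{cases}$$
At the highest rates the repetition of blocks is invisible, as in Theorem \ref{thm:indec}.

\subsection{General remarks on the input and on the constants}
We have used a white input. Any input covariance $\Sigma$ of the same total power satisfies $\ell(\sqrt\rho H\Sigma^{1/2})\le\ell(\sqrt\rho H)+CN$, by \eqref{eq:ell}. The smallest outage probability over such inputs therefore lies between $\Pout(R-CN,\rho)$ and $\Pout(R,\rho)$. So \eqref{eq:main} holds for it too, once $R\ge(C+1)N$.

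The constants are not claimed to be uniform in $K$ and $L$. We do not identify the term of order $N^2$ in $\log\Pout$, and we do not prove that $N^{-2}\log\Pout$ converges at fixed SNR. Theorem \ref{thm:convex} does show that any finite limit along a subsequence is concave in $(R/N,\log\rho)$. Channels with a nonzero mean, and those with real or selfadjoint blocks, lack the circular symmetry used in Section \ref{sec:bern} and are not covered.

\section{Conclusion}\label{sec:con}
For a fixed frame length and nondegenerate Gaussian taps, the tradeoff of the MIMO channel with ISI is the convex envelope of three Zheng--Tse curves. When the tap covariance has bounded condition number, the same curve gives the large-system outage exponent up to a constant independent of the SNR. Convexity of the tradeoff holds for all centered proper complex Gaussian channels, and large indecomposable block channels have the tradeoff of independent entries at high rates. The exact exponent at finite SNR, and the tradeoff of a general pattern at low rates, remain open.

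\end{document}
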